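# The Cost of Exact Procedure Summaries for Bounded Integer Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ganty, Iosif and Konečný underapproximate the summary of a recursive integer program by bounding the index of its executions, and propose the *bounded periodic* programs as a class on which this method is complete. For this class, we determine the complexity of deciding whether a given index already yields the exact summaries, and whether two procedures have the same summary. When all statements are octagonal, both problems are co-2NEXPTIME-complete, even with two variables per procedure. With one variable per procedure they are complete for coNEXPTIME$^{\mathrm{NP}}$. With two variables and one transfer statement, which the definition of the class allows, both are undecidable, and a procedure can output any recursively enumerable set. Hence the claim that bounded periodic programs have computable Presburger summaries fails for finite monoid affine statements.

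## 1 Introduction

An analysis based on underapproximation reports only behaviors that really occur. It becomes a proof of correctness once we know that nothing has been left out. The cost of such a proof therefore has two parts: computing the approximation, and recognizing that it is exact.

The *summary* of a procedure relates the values on entry to the values on return. Ganty, Iosif and Konečný [9] approximate it by keeping the executions that have a derivation of *index* at most $k$, that is, one with at most $k$ nonterminals at a time. They single out the *bounded periodic* programs, whose control paths lie in a language $w_1^*\cdots w_d^*$ and whose statements are octagonal or finite monoid affine relations. On these programs the approximation is exact for some $k$ linear in the number of control states, and each iterate is stated to be a computable Presburger relation. Their implementation increases $k$ until a fixpoint check succeeds, and they name program equivalence as an application of summaries.

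In this paper we ask how far this completeness result can be improved. We study the two decision problems just mentioned. *Convergence* asks whether a given index is exact, and *equivalence* asks whether two procedures have the same summary. The *width* of a program is the largest number of variables in one of its procedures. For bounded programs, both problems are complete for the following classes.

| Statements | Width 1 | Width 2, any larger width, or unrestricted |
|---|---|---|
| octagonal | coNEXPTIME$^{\mathrm{NP}}$ | co-2NEXPTIME |
| octagonal or finite monoid affine | coNEXPTIME$^{\mathrm{NP}}$ | $\Pi^0_2$ (undecidable) |

We make three contributions. First, we settle the octagonal case from width two on (Theorem 1). We also measure the effect of the index: for every large fixed $k$, refuting convergence on programs of size $n$ takes nondeterministic time $2^{n^{\Theta(k)}}$, unconditionally (Theorem 2). Quantifier-free summaries can require doubly exponential size, and deterministic automata triply exponential size (Corollary 1). Second, we show that width one admits a better algorithm, which is optimal (Theorem 3). Third, we show that the computability claim of [9] is false for affine statements, even if all their matrices together generate a monoid of two elements (Theorem 4). The program transformation and the index bound of [9] are not affected, nor is its octagonal case.

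**Motivating Example.** Consider the following bounded program. Every call passes both variables and receives both back.

```
Add:      assume x=0   or   x-=1; Add;  x+=1; y+=1
Half:     assume y=0   or   y-=2; Half; y+=1
R_0:      Half         or   y-=1; Add;  Half
R_{i+1}:  R_i; R_i                          (0 <= i < n)
```

On nonnegative values, `Add` adds $x$ to $y$, and `Half` halves $y$ if it is even. Let $\ell=2^n$. Then `R_n` performs $\ell$ rounds of the textbook shift-and-add multiplier. Started with $x=q2^\ell$ and $y=r2^\ell+m$, where $q,r\ge0$ and $0\le m<2^\ell$, it ends with $y=r+qm$.

So $O(n)$ lines multiply an unbounded number $q$ by any of $2^{2^n}$ factors. The outputs form doubly exponentially many arithmetic progressions, and deciding whether they cover $\mathbb N$ will give our main lower bound. This example also explains the rest of the table. With one variable, only singly exponentially many slopes can occur in a summary. With a transfer statement, both factors can be unbounded.

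**Related Work.** Earlier complexity results for these programs concern reachability. Without procedures, it is NP-complete for flat programs with octagonal loops [4], whose loops have existential Presburger closures of polynomial size [18]. The closest work is that of Ganty and Iosif [8]. They place reachability along a given bounded expression in NEXPTIME, and show it NP-complete for a fixed index. Rümmer, Hojjat and Kuncak [21] prove that solvability of recursion-free Horn clauses over Presburger arithmetic is coNEXPTIME-complete, by keeping a Turing tape in integers and doubling the running time with each clause. We use the same doubling, which goes back to Fischer and Rabin [7], with a tape held in a single counter.

Inclusion between existential Presburger formulae is coNEXPTIME-complete [12, 13], and so is equivalence of commutative grammars [14]. We know of no stronger lower bound for our two problems. Encoding satisfiability by residues modulo primes is due to Stockmeyer and Meyer [23], and Haase [13] scales it up using primes between consecutive cubes. We borrow both ideas and gain one more exponential from the multiplier above. Corollary 1 follows the pattern of the size lower bounds for quantifier elimination [15] and for automata [17].

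For programs without procedures, a finite matrix monoid is a standard sufficient condition for acceleration [6]. For integer vector addition systems with affine updates, it makes the whole reachability relation Presburger definable [3]. Theorem 4 shows that the condition does not survive the addition of local variables.

**Paper organization.** Section 2 collects the results we rely on, and Section 3 defines programs and the two problems. Section 4 treats octagonal programs of width at least two, Section 5 programs of width one, and Section 6 affine statements. Section 7 concludes.

## 2 Preliminaries

### 2.1 Integer Relations

We write $RS$ for the composition of the relations $R$ and $S$, with $R$ applied first. A constraint is *octagonal* if it is a conjunction of atoms $\pm u\pm v\le c$, where $u,v$ are variables, possibly equal, and $c\in\mathbb Z$. A *finite monoid affine* relation has the form $G\mathbf x\ge\mathbf d\wedge\mathbf x'=A\mathbf x+\mathbf b$, where $\{A^i\mid i\ge0\}$ is finite. Constants are written in binary. We use four known facts.

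- **(F1)** Over $\mathbb Z$, octagonal constraints are closed under conjunction and existential quantification. With $d$ variables, these operations take polynomial time and lengthen the constants by $O(\log d)$ bits [2].
- **(F2)** An existential Presburger formula for the transitive closure of an octagonal relation is computable in polynomial time [18].
- **(F3)** A satisfiable existential Presburger formula has a solution of polynomial bit length, including the values of its quantified variables [10].
- **(F4)** Validity of $\forall^*\exists^*$ Presburger sentences is in coNEXPTIME [13].

### 2.2 Complexity Classes

2NEXPTIME is nondeterministic time $2^{2^{\mathrm{poly}(n)}}$. The class coNEXPTIME$^{\mathrm{NP}}$ is the second universal level of the weak exponential hierarchy (see [13]). It consists of the languages
$$\{w\mid\forall u\in\{0,1\}^{E}\ \exists v\in\{0,1\}^{E}:V(w,u,v)\},$$
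where $E=2^{p(|w|)}$ for a polynomial $p$, and $V$ is decidable in polynomial time. Hardness for these classes is under polynomial-time many-one reductions.

## 3 Integer Recursive Programs

### 3.1 Semantics

We use the model of [9]. A program $\mathcal P$ is a finite set of procedures. Each has local integer variables, some of which are inputs or outputs, and a control graph with an initial state and final states.

An *internal* transition $\tau$ carries a relation $\rho_\tau$. A *call* $\tau$ carries three relations: $\rho_{\langle\tau}$ sets the inputs of the callee, $\rho_{\tau\rangle}$ copies its outputs into variables of the caller, and the *frame* $\phi_\tau$ preserves the other variables of the caller. Calls do not lead to final states.

The grammar $G_{\mathcal P}$ has a nonterminal $Q$ for each non-final state $q$, and one production for each transition. The *semantics* $[\![t]\!]$ and the *index* of a derivation tree $t$ are defined from those of its subtrees $t_1,t_2$, whose indices are $i_1,i_2$:

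| Root production | Semantics | Index |
|---|---|---|
| $Q\to\tau$ | $\rho_\tau$ | $1$ |
| $Q\to\tau\,Q'$ | $\rho_\tau[\![t_1]\!]$ | $i_1$ |
| $Q\to\langle\tau\ Q^{init}\ \tau\rangle\ Q'$ | $\big((\rho_{\langle\tau}[\![t_1]\!]\rho_{\tau\rangle})\cap\phi_\tau\big)[\![t_2]\!]$ | $\max(i_1,i_2)$ if $i_1\ne i_2$, else $i_1+1$ |

This index is the least index of a derivation with tree $t$ [9, Section 4.1]. Let $[\![q]\!]$ be the union of $[\![t]\!]$ over all trees of $Q$, and $[\![q]\!]^{(k)}$ the union over those of index at most $k$. The summary of a procedure is $[\![q^{init}]\!]$.

**Definition 1.** A program is *bounded* if the language of each nonterminal is included in some $w_1^*\cdots w_d^*$. It is *bounded periodic* if, moreover, every internal, call and return relation is octagonal or finite monoid affine. It is *bounded octagonal* if they are all octagonal.

**Definition 2.** A program *converges at* $k$ if $[\![q]\!]^{(k)}=[\![q]\!]$ for all non-final $q$. The *convergence problem* asks this for given $\mathcal P$ and $k$. The *equivalence problem* asks whether two procedures of $\mathcal P$, with equally many variables, have the same summary.

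In both problems the input is assumed to belong to the class under discussion. Convergence is exactly what the fixpoint check of [9] tests:

**Lemma 1.** *A program converges at $k$ if and only if $[\![q]\!]^{(k+1)}\subseteq[\![q]\!]^{(k)}$ for all $q$.*

*Proof.* Assume the inclusions. We show by induction on a tree $t$ of $Q$ that $[\![t]\!]\subseteq[\![q]\!]^{(k)}$. A pair in $[\![t]\!]$ is obtained from one pair for each subtree. By induction, these pairs are realized by trees of index at most $k$. Substituting those trees gives a tree of index at most $k+1$, so the pair is in $[\![q]\!]^{(k+1)}\subseteq[\![q]\!]^{(k)}$. The converse is immediate. ∎

### 3.2 Simplified Syntax

Our lower bounds are written as *commands* over the variable $x$, or over $x$ and $y$. The *basic* commands are $v\mathrel{+}=c$, $\ \mathsf{assume}\ v=0$, $\ \mathsf{assume}\ v\ge0$ and $\mathsf{skip}$. They leave the other variable unchanged, and they are both octagonal and finite monoid affine. The compound commands are
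$$C_1;\dots;C_r\qquad\qquad C_1\mid\dots\mid C_r\qquad\qquad\mathsf{rec}(s,C,s'),$$
where $s,s'$ are possibly empty sequences of increments. The first two denote composition and union, and the third denotes $\bigcup_{i\ge0}[\![s]\!]^i[\![C]\!][\![s']\!]^i$.

Each command is a procedure whose variables are all inputs and outputs. Equal subcommands share one procedure.

- A basic command is a single transition.
- A sequence calls the $C_i$ in order, and a choice calls one of them.
- The procedure for $\mathsf{rec}(s,C,s')$ either calls $C$, or executes $s$, calls itself, and executes $s'$.

Compound procedures end with a $\mathsf{skip}$ transition. The *depth* of a basic command is $1$. That of a compound command is one more than the largest depth of its subcommands.

For $N=b^j$ with $b\ge2$, we write $C^{[N]}$ for $j$ nested sequences of $b$ calls each, with $C$ innermost. It denotes $[\![C]\!]^N$, and adds $O(bj)$ transitions and $j$ levels of depth to $C$.

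**Example 1.** For a variable $v$ and $\beta\ge2$, define the following commands. Their effect is given for nonnegative values.

| Command | Definition | Effect |
|---|---|---|
| $\mathsf{mul}_\beta(v)$ | $\mathsf{rec}(v\mathrel{-}=1,\ \mathsf{assume}\ v=0,\ v\mathrel{+}=\beta)$ | $v\leftarrow\beta v$ |
| $\mathsf{div}_\beta(v)$ | $\mathsf{rec}(v\mathrel{-}=\beta,\ \mathsf{assume}\ v=0,\ v\mathrel{+}=1)$ | $v\leftarrow v/\beta$ |
| $\mathsf{any}(v)$ | $\mathsf{rec}(v\mathrel{+}=1,\ \mathsf{skip},\ \varepsilon)$ | adds any natural number to $v$ |
| $\mathsf{clear}(v)$ | $\mathsf{rec}(v\mathrel{-}=1,\ \mathsf{assume}\ v=0,\ \varepsilon)$ | $v\leftarrow0$ |
| $\mathsf{add}$ | $\mathsf{rec}(x\mathrel{-}=1,\ \mathsf{assume}\ x=0,\ x\mathrel{+}=1;y\mathrel{+}=1)$ | $y\leftarrow y+x$ |

The command $\mathsf{div}_\beta(v)$ has an execution only if $v$ is a nonnegative multiple of $\beta$. ■

**Lemma 2.** *The program of a command $C$ is bounded, and all its derivation trees have index at most the depth of $C$.*

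*Proof.* We use induction on $C$. Bounded languages are closed under subsets, finite unions and products. The language of $\mathsf{rec}(s,C',s')$ is included in $u^*u'L(C')v'v^*$ for some words $u,u',v',v$. The language of any other state is a finite union of products of letters and languages of procedures. So the program is bounded.

Let $C$ have depth $h+1\ge2$, and argue by induction on a tree. At a call of a subcommand, the callee has index at most $h$ and the continuation at most $h+1$. At a recursive call, the callee has index at most $h+1$ and the continuation has index $1\le h$. Either way the node has index at most $h+1$. ∎

### 3.3 From Inclusion to Convergence

**Lemma 3.** *Let $C,C'$ be commands of depth at most $k-2$. Adding $O(k)$ transitions gives a bounded program of the same width, with a procedure $\mathit{Main}$, for which the following are equivalent: (i) $[\![C]\!]\subseteq[\![C']\!]$; (ii) the program converges at $k$; (iii) $\mathit{Main}$ and $C'$ have the same summary.*

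*Proof.* Let $\mathit{Pad}_1=\mathsf{skip}$ and $\mathit{Pad}_{h+1}=\mathit{Pad}_h;\mathit{Pad}_h$. Then $\mathit{Pad}_h$ denotes the identity and has a single tree, of index $h$. The procedure $\mathit{Main}$ has initial state $q_0$, the calls
$$q_0\xrightarrow{\mathit{Pad}_k}q_1\xrightarrow{\mathit{Pad}_k}q_2\xrightarrow{C}q_3,\qquad q_0\xrightarrow{C'}q_3,$$
and a $\mathsf{skip}$ from $q_3$ to its final state.

By Lemma 2, the trees of $q_2$ have index below $k$, so those of $q_1$ have index exactly $k$. The trees of $q_0$ have index $k+1$ on the first branch, and below $k$ on the second. No other state has a tree of index above $k$. Hence only $q_0$ can fail to converge, and we have $[\![q_0]\!]^{(k)}=[\![C']\!]$ and $[\![q_0]\!]=[\![C]\!]\cup[\![C']\!]$. ∎

## 4 Octagonal Programs with Two or More Variables

**Theorem 1.** *Convergence and equivalence are co-2NEXPTIME-complete for bounded octagonal programs. Hardness holds at width two, with statements that only add a constant to a variable or test it for zero.*

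**Theorem 2.** *There are constants $c,\epsilon,k_0>0$ such that, for every fixed $k\ge k_0$, convergence at $k$ is coNEXPTIME-complete for bounded octagonal programs. On programs of size $n$, non-convergence at $k$ can be recognized in nondeterministic time $2^{n^{ck}}$, but not in nondeterministic time $2^{n^{\epsilon k}}$. The lower bounds hold at width two.*

The upper bounds follow from an existential formula for each iterate (Proposition 1). For the lower bounds, we first run a Turing machine inside one variable (Lemma 5). A second variable turns its outputs into arithmetic progressions (Lemma 6), and the progressions encode a propositional formula of doubly exponential size (Lemma 7).

### 4.1 The Shape of Bounded Programs

Call a grammar *sparse* if each nonterminal has polynomially many trees with at most $s$ nodes, as a function of $s$. In $G_{\mathcal P}$, a word determines its tree, and a tree with $s$ nodes yields at most $2s$ letters. A bounded language has polynomially many words up to any given length. So $G_{\mathcal P}$ is sparse when $\mathcal P$ is bounded.

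We discard nonterminals that have no tree. The *dependency graph* has an edge from $X$ for each occurrence of a nonterminal in a production of $X$. A *component* is a strongly connected component of this graph. An *exit* of a component is a production whose head is in the component and whose children are not.

A *context* is a tree with one hole. A *loop* at $X$ is a nontrivial context whose root and hole are labelled $X$, with no other $X$ on the path between them. The next lemma is a form of the classical description of bounded context-free languages [11].

**Lemma 4.** *In a sparse grammar, each nonterminal has at most one loop. Hence each component is an edgeless vertex or a simple cycle. If an edge of a cycle comes from a production with two children, the other child lies outside the component and has exactly one tree.*

*Proof.* Suppose $K_0\ne K_1$ are loops at $X$. By iterating $K_0$, choose a tree $t$ of $X$ larger than both.

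Assume $K_0[t_0]=K_1[t_1]$, with $t_0,t_1$ at least as large as $t$. The subtree $t_0$ is too large to lie in $K_1$ off the path to its hole, so one hole is an ancestor of the other. It cannot be a proper ancestor, by the definition of a loop. So the holes coincide and $K_0=K_1$, which is false.

It follows that the $2^j$ trees $K_{i_1}[\cdots K_{i_j}[t]\cdots]$ are distinct. They have $O(j)$ nodes, which contradicts sparsity. Finally, two edges that leave $X$ and stay in its component would give two loops, and so would two trees for a side child. ∎

Thus every tree of $X$ has the form
$$K_X^{\,i}\big[K_{X,p}[t]\big].\tag{1}$$
Here $K_X$ is the loop at $X$, with $i=0$ if there is none. The root of $t$ is an exit $p$, and $K_{X,p}$ is the unique context that follows the simple path from $X$ to the head of $p$.

If all trees of lower components have index at most $h$, then (1) has index at most $h+1$. So the index never exceeds the number $\nu$ of non-final states, and $[\![q]\!]=[\![q]\!]^{(\nu)}$. This is the linear bound that [9] takes from Luker [19].

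Now refine $G_{\mathcal P}$ to a grammar with nonterminals $(Q,j)$, for $1\le j\le\nu$, whose trees are those of $Q$ with index exactly $j$. We call $j$ the *rank*. The refined grammar has polynomial size and is sparse, so Lemma 4 and (1) apply to it. In each production, at most one child has the rank of the head, and any other child has a smaller rank. Writing $[\![X]\!]$ for the union of the semantics of the trees of $X$, we have $[\![q]\!]^{(k)}=\bigcup_{j\le k}[\![(Q,j)]\!]$.

**Proposition 1.** *For a bounded octagonal program $\mathcal P$, an existential Presburger formula for $[\![q]\!]^{(k)}$ is computable in time $|\mathcal P|^{O(k)}$.*

*Proof.* Attach to each node of a tree a vector $\mathbf z$, consisting of its input and output valuations. A production $p$ imposes an octagonal constraint $\psi_p(\mathbf z,\mathbf z_1,\mathbf z_2)$ between a node and its children.

If a nonterminal has a single tree, so do its children. By (F1), we can compute octagonal constraints for all such nonterminals bottom-up, in polynomial time. By Lemma 4 and (F1), each of the contexts $K_X$ and $K_{X,p}$ then relates its root to its hole by an octagonal constraint, also computable in polynomial time. By (F2), we obtain an existential formula $\theta_{X,p}$ of polynomial size for the union of the relations of all contexts $K_X^i[K_{X,p}]$.

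We define a formula $\varphi_X(\mathbf z)$ by induction on the rank $j$ of $X$. It existentially quantifies a flag $f_Y$ and a vector $\mathbf z_Y$ for each nonterminal $Y$ of rank $j$, and asserts
$$f_X=1\ \wedge\ \mathbf z_X=\mathbf z\ \wedge\ \bigwedge_Y\Big(f_Y\ne1\ \vee\ \bigvee_p\exists\mathbf z',\mathbf z_1,\mathbf z_2.\ \theta_{Y,p}(\mathbf z_Y,\mathbf z')\wedge\psi_p(\mathbf z',\mathbf z_1,\mathbf z_2)\wedge\bigwedge_i\chi_i\Big).$$
Here $p$ ranges over the exits of the component of $Y$, and $i$ over the children $Y_i$ of $p$. If $Y_i$ has rank below $j$, then $\chi_i$ is $\varphi_{Y_i}(\mathbf z_i)$. Otherwise it is $f_{Y_i}=1\wedge\mathbf z_{Y_i}=\mathbf z_i$.

By induction on components, $f_Y=1$ implies $\mathbf z_Y\in[\![Y]\!]$. Conversely, let a tree of $X$ realize $\mathbf z$. Set the flag of $X$ and decompose the tree as in (1). If the exit has a child of rank $j$, set the flag of that child and continue from it. The components strictly descend, so no vector is assigned twice. Hence $\varphi_X$ defines $[\![X]\!]$.

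Each rank multiplies the size of the formula by a fixed polynomial in $|\mathcal P|$. ∎

### 4.2 A Turing Machine in One Variable

We use nondeterministic machines with one tape, whose cells are $0,1,2,\dots$. The tape alphabet contains the blank $0$ and the symbol $1$. The head starts on cell $0$, with the input just to its right. It moves at every step, and never to the left of cell $0$.

The final state $q_f$ has no moves. It is entered only on cell $0$, when that cell holds $0$ and all other cells hold $0$ or $1$. The *output* is then $z=\sum_iz_i2^i$, where $z_i$ is the content of cell $i+1$. Any machine can be put in this form with polynomial overhead.

Number the tape symbols and the pairs (state, symbol) from $0$ to $\beta-1$, so that $0$ and $1$ keep their values. Put $\hat z=\sum_iz_i\beta^i$.

**Lemma 5.** *Fix a machine $M$. Let $N=b^j>|w|+1$, and suppose every run of $M$ on $w$ has fewer than $N$ steps. One can construct a command $\mathit{Gen}$ over $x$ alone, with $O(|w|+bj)$ transitions and depth $3j+O(1)$, such that*
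$$[\![\mathit{Gen}]\!]=\{(0,\hat z)\mid z\text{ is an output of }M\text{ on }w\}.$$
*The depth bound does not depend on $M$.*

*Proof.* We store a word $c_0\cdots c_{N-1}$ as $x=\sum_ic_i\beta^i$. For each digit $d$, let
$$\begin{aligned}
\mathsf{push}_d&=\mathsf{mul}_\beta(x);\ x\mathrel{+}=d,\\
\mathsf{pop}_d&=x\mathrel{-}=d;\ \mathsf{div}_\beta(x),\\
\mathsf{top}_d&=\mathsf{rec}\big(x\mathrel{-}=1,\ \ (\mathsf{assume}\ x=0;\ x\mathrel{+}=d;\ \mathsf{mul}_\beta(x)^{[N]}),\ \ x\mathrel{+}=1\big).
\end{aligned}$$
The command $\mathsf{top}_d$ moves $x\ge0$ to the call stack, builds $d\beta^N$ from zero, and adds $x$ back. Therefore $\mathsf{top}_d;\mathsf{pop}_d$ is executable exactly when $c_0=d$, and it rotates the word to $c_1\cdots c_{N-1}c_0$.

A move of $M$ rewrites two adjacent cells, one of which carries the head, by a rule $de\to d'e'$. The command $\mathsf{pop}_d;\mathsf{pop}_e;\mathsf{push}_{e'};\mathsf{push}_{d'}$ applies this rule at the front of the word. Let $\mathit{Step}$ be the choice among $\mathsf{skip}$, all rotations and all rules. Define
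$$\mathit{Gen}=\mathsf{assume}\ x=0;\ \mathit{Init};\ \mathit{Step}^{[N^2]};\ \mathsf{pop}_{(q_f,0)},$$
where $\mathit{Init}$ pushes the first $|w|+1$ cells of the initial configuration, from right to left.

After any number of executions of $\mathit{Step}$, the stored word is a rotation of a reachable configuration. Indeed, a rule never applies across cells $N-1$ and $0$, since the head of $M$ never leaves the first $N$ cells. Conversely, each move needs at most $N-1$ rotations and one rule. So $N^2$ executions suffice to simulate any run and return to cell $0$.

The last command is executable exactly when the configuration is final and cell $0$ is at the front. It leaves $x=\hat z$. The bounds on size and depth follow from the definition of $C^{[N]}$. ∎

### 4.3 Arithmetic Progressions in Two Variables

Let $\ell$ be a power of $b$ with $1\le\ell\le N$. We say that $M$ *enumerates* a set $S\subseteq[0,2^\ell)^2$ on $w$ if its outputs are the $2\ell$-bit reversals of the numbers $r2^\ell+m$, for $(r,m)\in S$.

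**Lemma 6.** *Under the assumptions of Lemma 5, suppose $M$ enumerates $S$ on $w$. There is a command $\mathit{Prog}$ over $x,y$, with the same bounds on size and depth, such that*
$$[\![\mathit{Prog}]\!]=\{((0,0),(0,r+qm))\mid(r,m)\in S,\ q\in\mathbb N\}.$$

*Proof.* Let $\mathit{Move}$ be the choice over $d\in\{0,1\}$ of $\mathsf{pop}_d;\mathsf{mul}_2(y);y\mathrel{+}=d$. Let
$$\mathit{Round}=\mathsf{div}_2(y)\ \mid\ \big(y\mathrel{-}=1;\ \mathsf{add};\ \mathsf{div}_2(y)\big),$$
and define
$$\mathit{Prog}=\mathsf{assume}\ y=0;\ \mathit{Gen};\ \mathit{Move}^{[\ell]};\ \mathit{Move}^{[\ell]};\ \mathsf{any}(x);\ \mathsf{mul}_2(x)^{[\ell]};\ \mathit{Round}^{[\ell]};\ \mathsf{clear}(x).$$

Just before the first round, the reachable valuations are exactly $x=q2^\ell$ and $y=y_0=r2^\ell+m$, with $q\in\mathbb N$ and $(r,m)\in S$. Since $x$ is even, exactly one branch of $\mathit{Round}$ is executable, according to the parity of $y$. We claim that after $i\le\ell$ rounds,
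$$y=\lfloor y_0/2^i\rfloor+q\,2^{\ell-i}\,(m\bmod2^i).$$
This holds for $i=0$. For $i<\ell$ the second term is even, so the parity of $y$ is the bit $m_i$ of $m$. The next round replaces $y$ by $(y-m_i+m_iq2^\ell)/2$, which is the claimed value for $i+1$. For $i=\ell$ we obtain $y=r+qm$. ∎

Let $\mathit{All}=\mathsf{assume}\ x=0;\ \mathsf{assume}\ y=0;\ \mathsf{any}(y)$. Then $[\![\mathit{All}]\!]\subseteq[\![\mathit{Prog}]\!]$ says that the progressions $r+m\mathbb N$ cover $\mathbb N$.

**Lemma 7.** *There is an integer $\gamma$ with the following property. For every one-tape nondeterministic machine $U$ there is $t_0$ such that, given $w$ and $t=b^j\ge\max(|w|,t_0)$, one can construct a command $\mathit{Prog}$ over $x,y$ satisfying*
$$U\text{ accepts }w\text{ within }2^t\text{ steps}\iff[\![\mathit{All}]\!]\not\subseteq[\![\mathit{Prog}]\!].$$
*Both commands have $O(|w|+bj)$ transitions and depth at most $\gamma j-2$. The construction takes time polynomial in $|w|+b+j$.*

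*Proof.* The Cook–Levin tableau gives a 3-CNF formula $\Phi$ that is satisfiable exactly when $U$ accepts $w$ within $2^t$ steps. Its variables are numbers of $O(t)$ bits. Given $w$ and $t$, its clauses can be recognized in time polynomial in $t$, with a degree independent of $U$.

By Ingham's theorem [16], there is $v_0$ such that $[v^3,(v+1)^3)$ contains a prime for all $v\ge v_0$. The *block* of a variable $v$ is the set of primes in $[(v+v_0)^3,(v+v_0+1)^3)$. Blocks are nonempty and pairwise disjoint.

Put $\ell=t^2$. On input $w$ and $t$, the latter in binary, a machine $M$ proceeds as follows.

1. It guesses a clause of $\Phi$, with variables $v_1,v_2,v_3$.
2. It guesses a prime $p_i$ in the block of each $v_i$, checks primality [1], and computes $m=p_1p_2p_3$.
3. It guesses $r<m$, and checks that all three literals are false when $v_i$ is read as "$p_i$ divides $r$".

It thereby enumerates a set $S$ of pairs $(r,m)$. For $t\ge t_0$, we have $m<2^\ell$, and all runs have fewer than $N=t^e$ steps, where $e\ge3$ is independent of $U$. Lemma 6 gives $\mathit{Prog}$, of depth $3ej+O(1)$.

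A number $y\in\mathbb N$ is covered if and only if some clause is false, for some choice of primes in its blocks, when $v_i$ is read as "$p_i$ divides $y$".

Suppose $y$ is not covered. Fix one prime in each block, and make a variable true when its prime divides $y$. This assignment satisfies $\Phi$. Conversely, given a satisfying assignment, let $y$ be the product of all primes in the blocks of the true variables. Every choice of primes reads the same assignment from $y$, so $y$ is not covered. ∎

### 4.4 Proof of Theorems 1 and 2

*Upper bounds.* By Lemma 1 and Proposition 1, convergence at $k$ is the validity of a $\forall^*\exists^*$ sentence of size $|\mathcal P|^{O(k)}$. By (F4), it can be refuted in nondeterministic time $2^{|\mathcal P|^{O(k)}}$. We may assume $k\le\nu\le|\mathcal P|$, so this time is at most doubly exponential. Equivalence is treated in the same way, using $[\![q]\!]=[\![q]\!]^{(\nu)}$.

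*Lower bound of Theorem 1.* Let $U$ accept a language in time $2^{2^{p(n)}}$, for a polynomial $p$. Apply Lemma 7 with $b=2$ and a polynomially bounded $j\ge p(|w|)$ such that $2^j\ge\max(|w|,t_0)$. Then apply Lemma 3 with $k=\gamma j$. This reduces the language to non-convergence and to non-equivalence. The commands involved use only increments and zero tests.

*Lower bounds of Theorem 2.* Let $k\ge k_0=4\gamma$ and $j=\lfloor k/\gamma\rfloor$. Every language in $\mathrm{NTIME}(2^{n^{j-1}})$ is accepted by a one-tape machine in time $2^{n^j}$, for large $n$. Apply Lemma 7 with $b=|w|$, and then Lemma 3. For large $n$, this reduces the language to non-convergence at $k$ of a program of size at most $n^2$. By padding, non-convergence at $k$ is NEXPTIME-hard.

Let $\epsilon=1/(8\gamma)$, so that $2\epsilon k\le j-2$. An algorithm running in nondeterministic time $2^{n^{\epsilon k}}$ would give $\mathrm{NTIME}(2^{n^{j-1}})\subseteq\mathrm{NTIME}(2^{n^{j-2}})$. This contradicts the nondeterministic time hierarchy theorem [22]. ∎

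### 4.5 The Size of Summaries

Acceleration tools represent their results by formulae or by automata. The same construction bounds the size of these objects, however they are computed.

**Corollary 1.** *There are bounded octagonal programs of width two with $O(n)$ transitions, and constants of fixed size, whose main summary has the following properties.*

1. *Every quantifier-free formula for it, with congruences and binary constants, has size $\Omega(2^{2^n})$.*
2. *Every deterministic automaton for it has $2^{\Omega(2^{2^n})}$ states. Here automata read binary expansions in either order, with leading zeros allowed.*

*Proof.* Let $b=2$ and $\ell=2^n$. A machine running in time $\ell^{O(1)}$ enumerates the pairs $(0,m)$, where $m<2^\ell$ is an odd prime. By Lemma 6, we get a program whose set $Y$ of outputs consists of the multiples of these primes. Let $\pi$ be their product. By Chebyshev's bound, $\log\pi=\Omega(2^\ell)$.

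Every eventual period $d$ of $Y$ is a multiple of $\pi$. Indeed, suppose one of the primes $m$ does not divide $d$. The Chinese remainder theorem gives arbitrarily large multiples $y$ of $m$ such that none of the other primes divides $y+d$. Then $y\in Y$ and $y+d\notin Y$.

Fixing the other three coordinates to $0$ turns a formula or automaton for the summary into one for $Y$. The product of the moduli in a quantifier-free formula is an eventual period of $Y$. This proves the first claim.

For the second, take $j$ with $2^j\ge\pi$, and suppose the $j$-digit expansions of $u,v<\pi$ lead to the same state. Reading $j$ more digits can produce every residue modulo the odd number $\pi$. So $Y$ is invariant, modulo $\pi$, under a shift by $u-v$ or by $2^j(u-v)$, depending on the order of digits. Hence $\pi$ divides $u-v$, and $u=v$. ∎

The first bound is optimal up to a polynomial in $n$, by Proposition 1 and the singly exponential elimination of existential quantifiers [15].

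## 5 Programs with One Variable

In one variable, a finite monoid affine relation has an interval as its guard and $0$, $1$ or $-1$ as its matrix. It is therefore octagonal.

**Theorem 3.** *For bounded periodic programs of width one, convergence and equivalence are complete for* coNEXPTIME$^{\mathrm{NP}}$.

The lower bound comes from Lemma 5. For the upper bound, we show that two different summaries already differ at a point of singly exponential bit length. We first express summaries by four simple operations (Lemmas 8 and 9), and then count the slopes that these operations can create (Lemma 10).

### 5.1 Summaries as Circuits

In this section all relations are subsets of $\mathbb Z^2$, and intervals consist of integers and may be unbounded. For an interval $J$, let $T_J=\{(x,x')\mid x'-x\in J\}$.

**Lemma 8.** *Given an octagonal relation $A$, one can compute in polynomial time octagonal relations $U,V$ and a nonempty interval $J$ such that $A^{2j+4}=U\,T_J^{\,j}\,V$ for all $j\ge0$.*

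*Proof.* If $A^4$ is empty, take $U=\emptyset$. Otherwise write $A$ as
$$x\in G,\qquad x'\in G',\qquad x'-x\in I,\qquad x+x'\in S,$$
for intervals $G,G',I,S$.

Suppose $0\notin I$. A sequence with increments in $I$ is monotone, and so is the sequence of sums of its consecutive terms. If its first and last steps are in $A$, then all its steps are. Hence $A^{2j+4}=(A\,T_I^2)\,T_{I+I}^{\,j}\,A$.

Suppose $0\in I$. Let $A_2=A^2$, let $J$ be the interval that bounds $x'-x$ in an octagonal constraint for $A_2$, and let $D=\{x\mid(x,x)\in A_2\}$, an interval. We claim that the middle point of any $A$-path $x_{-2},\dots,x_2$ lies in $D$. The points $x_{-1},x_0,x_1$ lie in $G\cap G'$. Put $a=x_0-x_{-1}$ and $a'=x_1-x_0$.

- If $aa'\ge0$, then $2x_0$ lies between $x_{-1}+x_0$ and $x_0+x_1$. So $(x_0,x_0)\in A$.
- If $aa'<0$ and $|a|\le|a'|$, then $-a$ lies between $0$ and $a'$. So $(x_0,x_{-1})\in A$.
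- If $aa'<0$ and $|a|>|a'|$, then $-a'$ lies between $0$ and $a$. So $(x_1,x_0)\in A$.

In each case $x_0\in D$. In particular $D\ne\emptyset$ and $0\in J$.

If $u,v\in D$ and $v-u\in J$, then $(u,v)\in A_2$, because $u+v$ lies between $2u$ and $2v$. Also, a sum of $j$ elements of $J$ can be rewritten as a sum of $j$ elements of $J$ of the same sign, since $0\in J$. So two points of $D$ related by $T_J^{\,j}$ are joined by a monotone $A_2$-path of length $j$ inside $D$. Together with the claim, this gives
$$A^{2j+4}=(A_2\,\mathrm{id}_D)\,T_J^{\,j}\,(\mathrm{id}_D\,A_2).\qquad∎$$

A *circuit* is a directed acyclic graph whose leaves are octagonal relations. Its gates are binary union, composition, the *domain test* $\mathrm{dom}(R)=\{(x,x)\mid\exists y.\,(x,y)\in R\}$, and *shifts* $R\mapsto R+\mathbb N\mathbf v$ with $\mathbf v\in\mathbb Z^2$. Its size counts the gates and the bits of all constants.

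**Lemma 9.** *For a bounded octagonal program of width one, all relations $[\![q]\!]^{(k)}$ are values of gates in one circuit of polynomial size.*

*Proof.* We first show that, for octagonal $A$ and $B$, the relation
$$\mathrm{Loop}(A,R,B)=\bigcup_{i\ge0}A^iRB^i$$
is obtained from $R$ by a constant number of gates. Treat $i<4$ separately, split the other $i$ by parity, and apply Lemma 8 to $A$ and $B$. It remains to express $\bigcup_{j\ge1}T_J^{\,j}R'T_{J'}^{\,j}$ in terms of a relation $R'$.

The $j$-th term is $R'+jH$, where $H$ is the box $(-J)\times J'$ and $jH$ is its $j$-fold sum. Choose a finite box $H_0\subseteq H$ by replacing each infinite side of $H$ with its endpoint, or with $0$ if it has none. Let $\mathbf c_1,\dots,\mathbf c_4$ be the corners of $H_0$. Then $jH=H+(j-1)H_0$.

A point of $(j-1)H_0$ can be written $\sum_i\lambda_i\mathbf c_i$, with reals $\lambda_i\ge0$ of sum $j-1$. Subtracting $\sum_i\lfloor\lambda_i\rfloor\mathbf c_i$ leaves an integer point of $j'\,\mathrm{conv}(H_0)$ for some integer $j'\le3$, which is a point of $j'H_0$. Consequently,
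$$\bigcup_{j\ge1}(R'+jH)=\Big(\bigcup_{j=1}^4T_J^{\,j}R'T_{J'}^{\,j}\Big)+\mathbb N\mathbf c_1+\dots+\mathbb N\mathbf c_4,$$
as required.

We may assume that every procedure has exactly one variable. A production whose children denote $R_1,R_2$ then denotes one of
$$\rho_\tau,\qquad\rho_\tau R_1,\qquad\rho_{\langle\tau}R_1R_2,\qquad\mathrm{dom}(\rho_{\langle\tau}R_1)\,R_2.$$
The last two cases are calls with and without a result. We use the identity
$$\mathrm{dom}\big(S\,\mathrm{dom}(S')\,S''\big)=\mathrm{dom}\big(S\,\mathrm{dom}(S'')\,S'\big).\tag{2}$$
By (2) and (F1), each of the contexts $K_X$ and $K_{X,p}$ acts on the relation in its hole as
$$F(R)=ARB\qquad\text{or}\qquad F(R)=A\,\mathrm{dom}(A'RB')\,B,$$
with $A,B,A',B'$ octagonal and of polynomial size.

In the first case, $\bigcup_iF^i(R)=\mathrm{Loop}(A,R,B)$. In the second, put $W=A'A\,\mathrm{dom}(BB')$. By (2) and induction, $F^{i+1}(R)=A\,\mathrm{dom}(W^iA'RB')\,B$. Hence
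$$\bigcup_iF^i(R)=R\ \cup\ A\,\mathrm{dom}\big(\mathrm{Loop}(W,A'RB',\mathrm{id})\big)\,B.$$

By (1), each nonterminal of the refined grammar is therefore obtained from those of lower components by polynomially many gates. ∎

### 5.2 Counting Slopes

**Lemma 10.** *Let $R,R'$ be values of gates in a circuit of size $s$. If $R\not\subseteq R'$, then $R\setminus R'$ contains a point of bit length $2^{O(s^3)}$.*

*Proof.* Let $\Sigma_0$ consist of $1$ and the ratios $|v_2/v_1|$ of the shift vectors $(v_1,v_2)$ with $v_1v_2\ne0$. Let $\Sigma_i$ be the set of products of $2^i$ elements of $\Sigma_0$. Since multiplication is commutative, $|\Sigma_i|\le(2^i+1)^{s+1}$.

Let $\Lambda_i$ be the set of linear forms $ax+by$, with $a,b$ coprime, such that $ab=0$ or $|a/b|\in\Sigma_i$. These sets increase with $i$. For $i\le s$ they have at most $h=2^{O(s^2)}$ elements.

Order the gates topologically. We construct numbers $M_i$, each dividing the next, with $M_0=2^{s+1}$ and $\log M_{i+1}=O(h\log M_i)$. They will satisfy the following invariant:

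> The leaves and the first $i$ gates are defined by Boolean combinations of congruences modulo $M_i$ and inequalities $\lambda(x,y)\le c$. Here $\lambda\in\Lambda_i$, and $c$ and the coefficients of $\lambda$ are at most $M_i$ in absolute value.

Leaves and unions are immediate. Each other gate eliminates one variable $t$, and we follow Cooper's method [5].

Let $\varphi(x,y,t)$ use at most $2h$ linear forms, congruences modulo $M$, and numbers bounded by $M$. Let $d\le M^{2h}$ be the product of the absolute values of the nonzero coefficients of $t$ in these forms. After scaling, $t$ occurs only through $t'=dt$. It occurs in congruences modulo $dM$, including $t'\equiv0\pmod d$, and in comparisons of $t'$ with affine terms in $x,y$.

A solution $t'$ that is farther than $dM$ from all these terms can be moved by $dM$ towards the nearest one without changing any atom. So $\exists t.\varphi$ is a disjunction of instances in which $t'$ is one of the terms plus an offset of absolute value at most $dM$. If there are no terms, the offsets alone suffice.

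In the result, all numbers are $M^{O(h)}$, and every linear form is a $t$-free combination of at most two forms of $\varphi$. We divide each form by the gcd of its coefficients, and take a large enough multiple of $dM$ as the new modulus. It remains to check the slopes.

- *Composition.* The forms of $\varphi$ are of the kinds $ax+bt$ and $a't+b'y$. Two of the same kind give a multiple of $x$ or of $y$. Two of different kinds give a multiple of $aa'x-bb'y$. This form has a zero coefficient, or its ratio lies in $\Sigma_i\Sigma_i=\Sigma_{i+1}$.
- *Domain test.* Only multiples of $x$ remain, and we add the constraint $x=y$.
- *Shift by $(v_1,v_2)\ne(0,0)$.* The forms of $\varphi$ are $t$ and $\lambda(x-v_1t,\,y-v_2t)$, for $\lambda\in\Lambda_i$, and we can take $M=2M_i^2$. Combining $t$ with another form gives a multiple of $\lambda(x,y)$. A $t$-free combination of the other forms vanishes at $(v_1,v_2,1)$, so it is a multiple of $v_2x-v_1y$.

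This proves the invariant, and $\log M_s=2^{O(s^3)}$.

Now take $\mathbf p\in R\setminus R'$. Require $(x,y)\equiv\mathbf p\pmod{M_s}$. For each form $\lambda$ occurring in the definitions of $R$ and $R'$, require $\lambda(x,y)=\lambda(\mathbf p)$ if $|\lambda(\mathbf p)|\le M_s$. Otherwise require whichever of $\lambda>M_s$ and $\lambda<-M_s$ holds at $\mathbf p$.

Every solution satisfies the same atoms as $\mathbf p$, so it lies in $R\setminus R'$. This system is satisfiable and has size $2^{O(s^3)}$. We conclude by (F3). ∎

### 5.3 Proof of Theorem 3

*Upper bound.* Both problems are conjunctions of polynomially many inclusions $R\subseteq R'$ between relations of the form $[\![q]\!]^{(k)}$, with $k\le\nu$. By Lemmas 9 and 10, it suffices to test points of exponential bit length. By Proposition 1, $R$ and $R'$ have existential formulae of exponential size. By (F3), membership of such a point has a witness of exponential length.

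So $R\subseteq R'$ holds if and only if, for every such point and every witness of its membership in $R$, there is a witness of its membership in $R'$. This condition is in coNEXPTIME$^{\mathrm{NP}}$.

*Lower bound.* Take a language given by $p$ and $V$ as in Section 2.2, with $E=2^{p(|w|)}\ge|w|$. Consider a machine that receives $w$ and a mode bit. In the first mode it outputs an arbitrary number with $E$ binary digits $u$. In the second mode it does so only after guessing $v$ and checking $V(w,u,v)$.

All runs have fewer than $2^j$ steps, for some $j$ polynomial in $|w|$. Lemma 5 gives commands $\mathit{Gen}_1$ and $\mathit{Gen}_2$ for the two modes. Since $z\mapsto\hat z$ is injective, $w$ is in the language exactly when $[\![\mathit{Gen}_1]\!]\subseteq[\![\mathit{Gen}_2]\!]$. Lemma 3 completes the reduction. ∎

## 6 Programs with Finite Monoid Affine Statements

Let $\mathsf{tr}$ be the *transfer* $(x,y)\leftarrow(0,x+y)$. Its matrix is idempotent. Hence the matrices of $\mathsf{tr}$ and of all basic commands form a monoid with two elements.

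**Example 2.** The following procedure has inputs $x,y$ and output $y$. The variable $x$ is local, so the frame relation preserves it across the recursive call.

```
Tri(x,y):  assume x=0   or   x-=1; y <- Tri(x,y); x+=1; tr
```

The program is bounded periodic, and its trees have index at most $2$. By induction on $x\ge0$, it returns $y+\Delta(x)$, where $\Delta(x)=x(x+1)/2$. So its summary is not Presburger definable. ■

This contradicts the claim in [9, Section 5] that every iterate of a bounded periodic program is Presburger definable. The argument there checks that each transition is periodic, whereas acceleration needs this of the whole relation along a loop. Octagonal relations are closed under the operations involved. In Example 2, however, the frame keeps a copy of the value that $\mathsf{tr}$ consumes, and together they perform $y\leftarrow y+x$ without resetting $x$.

The next theorem shows that no other decidable representation of summaries can repair the claim.

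**Theorem 4.** *Given a recursively enumerable set $E\subseteq\mathbb N$, one can construct a bounded periodic program of width two with a procedure whose summary is $\{((0,0),(0,a))\mid a\in E\}$. Its only non-octagonal statement is $\mathsf{tr}$. Consequently, for bounded periodic programs of width at least two, emptiness of a summary is undecidable, and convergence and equivalence are $\Pi^0_2$-complete.*

*Proof.* We extend commands with $\mathsf{tr}$ and two further constructs.

- The command $\mathsf{tri}$ calls `Tri`. It maps $(x,y)$ to $(x,y+\Delta(x))$, for $x\ge0$.
- The command $\mathsf{keep}_x(C)$ runs $C$ inside a procedure whose only output is $y$, so that the frame restores $x$. The command $\mathsf{keep}_y(C)$ is symmetric.

Give $\mathsf{tr}$ depth $1$ and $\mathsf{tri}$ depth $3$, and let $\mathsf{keep}$ add $2$ to the depth. Then Lemmas 2 and 3 hold with the same proofs. All call and return relations are still conjunctions of equalities between variables.

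Let $\mathsf{sub}$ be $\mathsf{add}$ with $y\mathrel{-}=1$ in place of $y\mathrel{+}=1$. Let $\mathsf{add}'$ and $\mathsf{sub}'$ be these commands with $x$ and $y$ exchanged. The commands
$$\mathsf{neg}_+=\mathsf{rec}(y\mathrel{-}=1,\ \mathsf{assume}\ y=0,\ y\mathrel{-}=1),\qquad\mathsf{neg}_-=\mathsf{rec}(y\mathrel{+}=1,\ \mathsf{assume}\ y=0,\ y\mathrel{+}=1)$$
negate $y$. They are executable exactly when $y\ge0$ and $y\le0$, respectively.

Call a partial function $f$ on $\mathbb N$ *programmable* if some command $C_f$, started in $(0,e)$ with $e\in\mathbb N$, has the single result $(0,f(e))$ when $f(e)$ is defined, and no result otherwise. Constants are programmable, and programmable functions are closed under composition. The function $\Delta$ is programmed by $\mathsf{add}';\mathsf{clear}(y);\mathsf{tri};\mathsf{clear}(x)$.

*Projections.* Every $e\in\mathbb N$ is uniquely of the form $\Delta(a+b)+b$ with $a,b\in\mathbb N$. The command
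$$\mathsf{any}(x);\ \mathsf{neg}_+;\ \mathsf{tri};\ \mathsf{neg}_-;\ \mathsf{sub}';\ \mathsf{assume}\ x\ge0$$
guesses a number $s$, computes $b=e-\Delta(s)$, and checks $0\le b\le s$. So it maps $(0,e)$ to $(a,b)$. Appending $\mathsf{clear}(x)$, or $\mathsf{clear}(y);\mathsf{tr}$, programs the two projections. By iteration, the components of a bijection $\mathbb N\to\mathbb N^{r+1}$ are programmable for every $r$.

*Arithmetic.* Given $C_f$ and $C_g$, the command
$$\mathsf{add}';\ \ \mathsf{keep}_x\big(\mathsf{clear}(x);C_f\big);\ \ \mathsf{keep}_y\big(\mathsf{clear}(y);\mathsf{tr};C_g;\mathsf{add}'\big)$$
takes $(0,e)$ through $(e,e)$ and $(e,f(e))$ to $(g(e),f(e))$. Appending $\mathsf{tr}$ programs $f+g$. Appending $\mathsf{sub};\mathsf{assume}\ y\ge0;\mathsf{clear}(x)$ programs $f-g$, defined where $f\ge g$. Products are then programmable as well, since
$$fg=\Delta(f+g)-\Delta(f)-\Delta(g).$$

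By the Davis–Putnam–Robinson–Matiyasevich theorem [20], one can compute polynomials $P,P'$ with natural coefficients such that
$$E=\{a\mid\exists\mathbf b\in\mathbb N^r.\ P(a,\mathbf b)=P'(a,\mathbf b)\}.$$
Regard $a$ and $\mathbf b$ as the components of $e$. The partial function $f=a+(P-P')+(P'-P)$ is programmable. It is defined exactly where $P=P'$, so its range is $E$. Thus $\mathit{All};C_f$ has the required summary.

Emptiness of $E$ is undecidable, and the question whether $E=\mathbb N$ is $\Pi^0_2$-complete. Lemma 3, applied to $\mathit{All}$ and $\mathit{All};C_f$, reduces the latter question to convergence and to equivalence. Both problems are in $\Pi^0_2$, because the relations $[\![q]\!]$ and $[\![q]\!]^{(k)}$ are uniformly recursively enumerable. ∎

## 7 Conclusions

We have determined the complexity of convergence and equivalence for bounded periodic programs at every width. For octagonal programs, the completeness result of [9] holds, but from width two on, recognizing that an iterate is exact is co-2NEXPTIME-complete. Width one is easier because its summaries have few slopes. Once a transfer is allowed at width two, the iterates still converge, but both problems become undecidable.

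We leave open the complexity of convergence at a fixed index for width one, and the least index at which the hardness in Theorem 2 begins.
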